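# Landslides Without a Free Lunch in a Finite Measure of Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

Hibbard proved that all agents have the same average score over the finite state environments that never repeat a state. This paper asks in how many of those environments one agent can outscore another. In a test of $M$ equally weighted steps, one deterministic agent can beat another in all but a fraction of order $M^{-1/2}$ of them, and this order is optimal. The time weights that permit such a landslide are characterized. For stochastic agents with $k$ actions, two rewards and $M$ states, the least possible fraction is exactly $(1/2+2^{-k})^M$. The proofs rest on a structure theorem: apart from boundedly many states, the reachable part of a typical environment is a single chain.

**Keywords:** no free lunch theorem, intelligence measure, random automata, coupling

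## 1. Introduction

Hibbard (2009) adapted the intelligence measure of Legg and Hutter (2006) to finite state machines. He proved that if the machines never repeat a state, and machines of equal size have equal weight, then every agent has the same measured intelligence. His theorem averages scores. Suppose instead that each of his environments votes for whichever of two agents scores higher in it. This paper determines how lopsided the vote can be.

The closest earlier work is the observation of Wolpert and Macready (1997) that their No Free Lunch theorem leaves room for "head-to-head" asymmetries between search algorithms. They gave a small example, and Wolpert (2020) still lists the subject as one for future research. A tie on average is known to be compatible with a lopsided vote in some static games: a cyclic shift of a ranking finds a uniformly chosen item sooner almost every time (Immorlica et al., 2011). Agents in Hibbard's model cannot reorder time in this way, and each sees only its own rewards. Alexander (2019) and Lanctot et al. (2023) treat environments as voters, but do not study No Free Lunch weightings. Leike and Hutter (2015) construct a universal prior under which all agents with a given finite lifetime tie, again on average.

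Section 2 states the question precisely. Section 3 describes a typical environment of the model. Sections 4 and 5 treat deterministic and stochastic agents, and their main results are Propositions 4 and 6.

## 2. Voting in the Finite Model

Fix finite sets $A$, $O$ and $R$ of actions, observations and rewards, with $k=|A|\ge2$, $|R|\ge2$ and $R\subset[0,1]\cap\mathbb Q$. Let $\kappa$ be the largest number of which all differences of rewards are integer multiples. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $A$ and $R$ unless a subscript says otherwise.

An environment has states $1,\dots,n$ and starts in state 1. Each state has an output in $O\times R$ for each action. Each state either is *final* or has a successor for each action. For a time limit $M\le n$, Hibbard's No Repeating State Condition requires that no cycle be reachable from state 1, and that every path from state 1 to a final state contain at least $M$ states. (We measure paths in states because he permits $M=n$. Unreachable states are unconstrained.)

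Let $F(n,M)$ be the set of these environments, and let $f$ be uniformly distributed on it. Given time weights $w_1,\dots,w_M\ge0$ with sum 1, the value of agent $\pi$ in $f$ is

$$V_f^\pi=\mathbf E\Big(\sum_{i=1}^M w_ir_i\Big),$$

where $r_i$ is the reward at step $i$ and the expectation is over the agent's own randomness. The outputs of $f$ are independent and uniform, and are independent of its transitions. Since no state repeats, every agent receives independent uniform rewards. This is why all agents tie on average.

**Definition.** The *dissent* of an ordered pair of agents $(\pi,\pi')$ is $P(V_f^\pi\le V_f^{\pi'})$. Let $D_{\rm det}$ be its infimum over pairs of deterministic agents, and $D_{\rm all}$ its infimum over all pairs.

Ties count as dissent, so a small dissent means that $\pi$ wins strictly in almost every environment.

Unlike the average, the dissent depends on the transitions. If every action sequence led to its own state, two deterministic agents would receive independent rewards from their first disagreement onward, and the dissent would be at least $1/2$. So we must first find what the members of $F(n,M)$ look like.

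## 3. Typical Environments Are Clocks

The *skeleton* of $f$ consists of its reachable states and their transitions, up to renaming of states. Write its number of states as $M+J$. The only skeleton with $J=0$ is the *clock*, a chain of $M$ states along which every action moves one place. A state is *branching* if it has two different successors. Let $B_i$ be the event that some state that can be occupied at step $i$ is branching.

**Proposition 1.** Uniformly in $1\le M\le n$:

(a) $P(J=0)\ge c$, and $P(J\ge j)\le Ce^{-cj}$ for all $j$.

(b) $P(B_i)=O(n^{1-k})$ for every $i\le M$.

(c) If $k\ge3$ then $P(J=0)=1-O(n^{2-k})$. If $k=2$, $n\to\infty$ and $M/n\to\alpha$, then the distribution of $J$ tends to the Poisson distribution with mean $7\alpha(1-\alpha)$.

**Proof.** Write $(x)_j=x(x-1)\cdots(x-j+1)$. A skeleton with $m$ states arises from $(n-1)_{m-1}(n^k+1)^{n-m}$ transition tables. So if $c_j$ counts the skeletons with $M+j$ states,

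$$P(J=j)=\frac{c_j\omega_j}{Z},\qquad \omega_j=\frac{(n-M)_j}{(n^k+1)^j},\qquad Z=\sum_jc_j\omega_j\ge1.$$

*Step 1: counting by layers.* A *diagram* is a finite acyclic directed graph with one sink, in which every other vertex has one outgoing edge per action and all vertices are reachable from one source. Its *size* is the number of vertices other than the sink. The *row* of a vertex is its $k$-tuple of children. Diagrams have no nontrivial automorphisms, since each vertex is reached from the source by some action sequence. A skeleton becomes a diagram when we add a sink and send every action of every final state to it.

The *height* of a vertex is its distance to the sink. Layer $d$ is the set of vertices of height $d$, and $u_d$ is its size. An edge lowers height by at most 1.

Suppose the source has height at least $\ell$. For each $d=1,\dots,\ell$, fix a *pivot* $v_d$: a vertex of height at least $d$ with no proper descendant of height at least $d$. Then $v_d$ has height exactly $d$, and all its children have height $d-1$. Let $v_0$ be the sink. Call $v_d$ *irregular* if it has a child other than $v_{d-1}$.

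We claim that the number of such diagrams of size $m=\ell+s$ is at most

$$C^m m^{(k-1)s},\tag{1}$$

and that, for $0<\delta<1$, the number with at least $\delta m$ irregular pivots is at most

$$C_\delta^m\, m^{(k-1)s-\delta m/2}.\tag{2}$$

There are at most $2^m$ lists of layer sizes. Fix one, and let $e_d$ be the number of non-pivots in layer $d\ge1$, so that $\sum e_d=s$. Each diagram can be numbered within layers, pivots first, in $\prod e_d!$ ways. The pivot $v_d$ has at most $u_{d-1}^k$ possible rows. A non-pivot in layer $d$ has at most $ku_{d-1}m^{k-1}$, since it needs a child in layer $d-1$. The number of diagrams with these layer sizes is therefore at most

$$m^{(k-1)s}\prod_d u_{d-1}^k\frac{(ku_{d-1})^{e_d}}{e_d!}\le m^{(k-1)s}e^{2km}.$$

This proves (1).

If $v_{d+1}$ is irregular, it has a non-pivot child in layer $d$, and the children of that vertex lie in layers $d-1$ and $d$. At most $\delta m/2$ values of $d$ have $u_{d-1}+u_d>4/\delta$. So in case (2), at least $\delta m/2$ non-pivots have at most $(4/\delta)^k$ possible rows each, where the previous count allowed at least $m$. These vertices can be specified in at most $2^m$ ways, which proves (2).

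*Step 2: large skeletons are rare.* We show that for each $\varepsilon>0$,

$$c_j\omega_j\le C_\varepsilon e^{-c_\varepsilon n}\qquad\text{for }j\ge\varepsilon n.\tag{3}$$

We may assume that $n$ is large and $M+j\le n$. Take $\ell=M$ and a small $\delta$, to be chosen below. Since $\omega_j\le n^{(1-k)j}$, (2) shows that skeletons with at least $\delta n$ irregular pivots contribute at most $C_\delta^n(\varepsilon n)^{-\delta\varepsilon n/2}$, which is small enough.

Consider those with $\rho<\delta n$ irregular pivots. Give $v_d$ the label $d$, and give the $j$ non-pivots distinct labels from $\{M+1,\dots,n\}$. The contribution to $c_j\omega_j$ is at most the number of labelled skeletons divided by $n^{kj}$.

Call a non-pivot a *root* if it has no non-pivot parent. Each root is the source or a child of an irregular pivot, so the number $b$ of roots satisfies $1\le b\le k\delta n+1$. Search the non-pivots depth first, taking roots in label order and edges in action order. (Such encodings are standard for acyclic structures; see Elvey Price, Fang and Wallner, 2021.) The rows of the non-pivots are determined by four things.

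- The set of roots. There are at most $\binom nb$ choices.
- Which $j-b$ of the $kj$ examined edges discover a new non-pivot. There are at most $\binom{kj}{j}\le\theta^j$ choices, where $\theta=k^k/(k-1)^{k-1}$.
- The labels discovered. There are at most $\prod_{i=1}^{j-b}(n-M-i)$ choices.
- The targets of the other $(k-1)j+b$ edges. By acyclicity each is the sink, a pivot, or a non-pivot whose search has finished. Once $i$ non-pivots have finished, at least $(k-1)i$ of these edges have been examined. So the $t$-th has at most $\min(n,M+\lceil t/(k-1)\rceil)$ possible targets, giving at most $n^b\prod_{i=1}^j(M+i)^{k-1}$ choices.

These rows determine all heights. The irregular pivots and their rows can then be chosen in at most $\binom n\rho(n/\rho)^{k\rho}$ ways, by the inequality of arithmetic and geometric means (this factor is 1 if $\rho=0$). The contribution for given $b$ and $\rho$ is thus at most

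$$\binom nb\theta^b\binom n\rho\Big(\frac n\rho\Big)^{k\rho}\ \prod_{i=1}^{j-b}\varphi\Big(\frac{M+i}{n}\Big),\qquad \varphi(x)=\theta x^{k-1}(1-x).$$

On $[0,1]$ we have $\varphi\le1$, with equality only at $1-1/k$. For small $\delta$ the product has at least $\varepsilon n/2$ factors, and at least $\varepsilon n/4-1$ of their arguments are more than $\varepsilon/8$ from that point. So the product decays exponentially in $n$, at a rate independent of $\delta$. The factors in front grow at an exponential rate that tends to 0 with $\delta$. Choosing $\delta$ small and summing over $b$ and $\rho$ proves (3).

*Step 3: blocks.* Call $d\in\{0,\dots,M\}$ a *cut* of a skeleton if layer $d$ has just one vertex $v$. Every higher vertex reaches $v$. Every lower vertex is reachable from $v$, because a path to it from the source passes through layer $d$. By acyclicity, every edge from height at most $d$ ends below height $d$.

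The skeleton therefore splits into diagrams, which we call *blocks*. Consecutive cuts $d<d'$ bound a block with *base* $d$ and *length* $\ell=d'-d$. The vertices at or above the last cut $d$ form a top block with base $d$ and length $\ell=M-d$. The source of each block has height at least $\ell$ within it.

The *excess* $s$ of a block is its size minus its length, and the excesses sum to $J$. Layers $1,\dots,\ell-1$ of a block have at least two vertices each, so $\ell\le s+1$ and the size is at most $2s+1$. A block of excess 0 is a bare sink or one link of a clock. By (1), the number $\beta_s$ of blocks of excess $s\ge1$, counted with their lengths, is at most $(C_1s^{k-1})^s$.

Fix $\varepsilon$ with $2C_1\varepsilon^{k-1}\le1/2$, and put

$$y=\frac{n-M}{n^k+1}\le n^{1-k},\qquad \beta(x)=\sum_{1\le s\le\varepsilon n}\beta_sx^s.$$

Then $\omega_j\le y^j$ and $\beta(2y)\le\sum_{s\ge1}2C_1s^{k-1}y\,2^{1-s}=O(y)$. A skeleton is determined by its blocks of positive excess and their bases. Hence

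$$\sum_{j\le\varepsilon n}2^jc_j\omega_j\le(1+\beta(2y))^{M+1}=1+O(n^{2-k}).\tag{4}$$

*Step 4: conclusions.* Equations (3) and (4) give (a) and the first part of (c).

A state occupied at step $i$ has height between $M-i+1$ and $M+J-i+1$. If it is branching, it lies in a block of positive excess whose base is among the $3J+1$ integers from $M-i-2J$ to $M-i+J$. Since $3j+1\le2^{j+1}$,

$$P(B_i)\le2\beta(2y)(1+\beta(2y))^M+O(e^{-cn})=O(n^{1-k}).$$

This is (b).

Finally let $k=2$ and fix $j\ge1$. All but $O_j(M^{j-1})$ of the skeletons with $J=j$ have $j$ blocks of excess 1, none of which is the top block or has base 0. Such a block has a source, two middle vertices and a sink, and both middle vertices have an edge to the sink. If there is no edge between them, there is one possibility up to renaming. Otherwise that edge can carry either action, and the source can have any of the three rows containing its tail. This makes seven blocks. So $c_j=(7M)^j/j!+O_j(M^{j-1})$, and

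$$c_j\omega_j\to\frac{(7\alpha(1-\alpha))^j}{j!}.$$

Equations (3) and (4) allow these limits to be summed, which completes (c). □

Without Hibbard's condition, a random machine typically reaches a constant fraction of its states (see Cai and Devroye, 2017). With it, the machine reaches barely more than the $M$ states it must, however large $n$ is. The condition admits rich environments, but the uniform weighting gives them almost no weight.

## 4. Deterministic Agents

On a clock, two agents that choose the same action get the same reward. The plan is to let two agents disagree until the first is ahead, and then have them agree forever. Neither can observe who is ahead, but a counter makes this unnecessary.

**Definition.** Fix *active* steps $i_1<\dots<i_T$, a function $\zeta:R\to\mathbb Z$, and a table $h:\{1,\dots,T\}\times\mathbb Z\to A$. A *counter agent* keeps an integer $x$. At the $t$-th active step it plays $h(t,x)$, receives a reward $r$, and adds $\zeta(r)$ to $x$. At other steps it plays a fixed action. We also allow a prescribed map to be applied to $x$ just before an active step.

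We compare counter agents that differ only in their initial counters. The entries of $h$ are drawn independently and uniformly, and are fixed at the end by averaging. Letting two walks run separately until they meet is Ornstein's coupling (see Lindvall, 1992). Keeping them together by making each move a function of position is also the device behind the kangaroo method of Pollard (1978).

**Proposition 2.** Suppose that the differences of values of $\zeta$ generate $\mathbb Z$ and that no additional maps are applied. On a clock, two counters that start $g$ apart are still unequal after $t$ active steps with probability $O_\zeta(g/\sqrt t)$.

**Proof.** While the counters differ, the agents consult independent entries of $h$. With probability $1/k$ they act alike and the gap is unchanged. Otherwise their rewards are independent. Until it hits 0, the gap therefore follows a symmetric irreducible random walk $S$ with bounded steps and positive holding probability.

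For such a walk started at 0, the local central limit theorem gives $P(S_s=0)\ge c_\zeta/\sqrt{s+1}$ (Spitzer, 1976). Let $q_t$ be its probability of not returning to 0 within $t$ steps. Splitting according to the last visit to 0,

$$1=\sum_{s=0}^tP(S_s=0)\,q_{t-s}\ge c_\zeta\, q_t\sqrt t.$$

The walk has positive probability of going from 0 to 1 without returning to 0, so the case $g=1$ follows. For general $g$, run $g+1$ agents with consecutive initial counters and take a union bound over adjacent pairs. □

Say that $\pi$ *has won by* $t$ if, after the $t$-th active step, the counters are equal and $\pi$ has the larger weighted reward.

**Proposition 3.** Let $b\ge1$. Suppose that on a clock, with the table and any additional maps chosen at random, $\pi$ has won by $t$ with probability at least $1-b/\sqrt t$ for every $1\le t\le T$. Then some fixed choice gives a pair with dissent $O(b/\sqrt T)$ on $F(n,M)$.

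**Proof.** Let $\Lambda$ be the largest $t\le T$ such that none of $B_{i_1},\dots,B_{i_t}$ occurs. Condition on the skeleton, which determines $\Lambda$. The agents act alike at inactive steps, and their actions at the first $\Lambda$ active steps do not affect the successor state. So during this period they follow one fixed sequence of distinct states, and their outputs are distributed as on a clock.

If $\pi$ has won by $\Lambda$, the agents share a state and a counter from then on, and the lead is permanent. By Proposition 1(b) and $T\le n$, the expected dissent is at most

$$P(B_{i_1})+\sum_{t=1}^{T-1}P(B_{i_{t+1}})\frac b{\sqrt t}+\frac b{\sqrt T}=O\Big(\frac b{\sqrt T}\Big).$$

Some choice does at least as well as the average. □

The relevant length of a test turns out to be the following.

**Definition.** The *effective length* $N$ is the greatest length of a subsequence of positive time weights in which no term is less than half an earlier term.

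Equal weights have $N=M$. Weights proportional to $\gamma^i$, with $0<\gamma<1$, have $N=\Theta(\min(M,1/(1-\gamma)))$.

**Proposition 4.** Uniformly in $n\ge M$ and in the time weights:

(a) If the weights are equal, $D_{\rm det}=\Theta(M^{-1/2})$.

(b) If the weights are nonincreasing and $|R|=2$, then $D_{\rm det}=\Theta(N^{-1/2})$.

(c) In all cases $(c/\sqrt N)^N\le D_{\rm det}\le CN^{-1/8}$. Thus along any sequence of tests, $D_{\rm det}\to0$ if and only if $N\to\infty$.

**Proof.** *Lower bounds.* By Proposition 1(a) it suffices to work on a clock. Reveal its outputs one state at a time. Let $X$ be the running weighted reward of $\pi'$ minus that of $\pi$. This is a martingale, and it moves only at *contested* steps, where the weight is positive and the actions differ.

Call a contested step a *record* if its weight exceeds that of every earlier contested step. Whether a step is a record is known before its outputs are revealed. There are at most $N$ records, and at most one if the weights are nonincreasing. A *stage* runs from a record until just before the next record, or to the end of the test. Since $X=0$ before the first record, all three lower bounds follow from this claim: given any past with $X\ge0$ at the start of a stage, the stage ends with $X>0$ with probability at least $c/\sqrt N$.

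Let the record have weight $w$. With probability at least $1/4$ it leaves $X$ at a value $x\ge\kappa w$. The remaining increments of the stage have absolute value at most $w$. Each interval $(a/2,a]$ contains at most $N$ of the weights, so the total variance of these increments is at most $v=2Nw^2$.

Stop at the first time $\sigma$ when $X\ge x+2\sqrt v$ or the stage ends. Then

$$x=\mathbf E X_\sigma\le(x+2\sqrt v+w)\,P(X_\sigma>0),$$

so $P(X_\sigma>0)\ge c/\sqrt N$. Given $X_\sigma>0$, Chebyshev's inequality shows that the stage ends with $X>0$ with probability at least $3/4$. This proves the claim.

In all the upper bounds, $\pi$ starts with counter 0 and $\pi'$ with counter 1.

*Upper bound in (a).* Make every step active and put $\zeta(r)=(r-\min R)/\kappa$. When the counters meet, $\pi$ has collected exactly $\kappa$ more unweighted reward than $\pi'$. Apply Propositions 2 and 3.

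*Upper bound in (c).* We may assume $N$ is large. Sort the terms of a subsequence of length $N$, as in the definition, into classes $(2^{q-1},2^q]$ with $q\in\mathbb Z$.

Suppose some class $(a,2a]$ holds at least $\sqrt N$ terms. Let $T$ be largest with $T\lceil2T/\kappa\rceil\le\sqrt N$. Then some subinterval of length at most $a\kappa/(2T)$ holds $T$ terms. Make those steps active and use the same $\zeta$. When the counters meet, the weighted lead of $\pi$ is at least $a\kappa-T\cdot a\kappa/(2T)>0$. Since $T\ge cN^{1/4}$, Propositions 2 and 3 give the bound.

Otherwise at least $\sqrt N$ classes are occupied. Fix $L$ with $2^{L-1}\ge1+1/\kappa$, and take one active step from every $L$-th occupied class. Successive chosen weights differ by a factor greater than $2^{L-1}\ge2$. So they occur in increasing order, and those before a chosen weight $w$ sum to less than $\kappa w$.

Let $\zeta$ be 1 at $\max R$ and 0 elsewhere. The gap changes by at most 1 per step. At the step where it closes, $\pi$ therefore receives $\max R$ and $\pi'$ receives less. This step outweighs all earlier ones, and Propositions 2 and 3 give dissent $O(N^{-1/4})$.

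*Upper bound in (b).* With decreasing weights, a late gain does not repay an early loss. We compensate by stretching the counters from time to time.

Take $N$ consecutive positive weights within a factor of 2, and renumber them $w_1,\dots,w_N$. Let $i_0$ minimize $\ln w_i+2i/N$. Then $2(i_0-1)/N\le\ln2<1$, so there are $T=\lceil N/2\rceil$ of these steps starting at $i_0$. Make them active. Their weights, divided by $w_{i_0}$, are numbers $1=a_1\ge\dots\ge a_T\ge1/2$. The choice of $i_0$ gives $1-a_t\le2t/T$. Put $a_0=1$.

Let $\zeta$ be 1 at the larger reward and 0 at the smaller. For each power of two $p\le T$, including $p=1$, *epoch* $p$ consists of the active steps $t$ with $p\le t<2p$. Just before it, apply the map

$$x\mapsto\lfloor(1+\eta_p)x+U_p\rfloor,\qquad \eta_p=(p/T)^{1/8},$$

where the $U_p$ are independent and uniform on $[0,1)$. Note that $\sum_p\eta_p\le(1-2^{-1/8})^{-1}<13$.

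Work on a clock, and let $G_t\ge0$ be the gap after active step $t$, with $G_0=1$. The stretch before epoch $p$ increases the gap by an amount $I_p\ge\lfloor\eta_pG_{p-1}\rfloor$, whose conditional mean is $\eta_pG_{p-1}$. Rewards change the gap by martingale increments in $\{-1,0,1\}$, and a gap of 0 stays 0. So the expected gap never exceeds $e^{13}$. The first $t$ active steps contain a whole epoch of length at least $t/4$. Proposition 2, applied within that epoch, gives

$$P(G_t>0)=O(t^{-1/2}).\tag{5}$$

If the gap closes, summation by parts shows that the lead of $\pi$ is a positive multiple of

$$1+\sum_pa_pI_p-\sum_{t=1}^T(a_{t-1}-a_t)G_{t-1}.\tag{6}$$

Let $G_p^*$ be the maximum of $G_{p-1}$ and the $G_t$ of epoch $p$. That epoch contributes at most $(4p/T)G_p^*$ to the last sum. Call it *bad* if $(4p/T)G_p^*>\eta_p^2G_{p-1}/13$. Considering separately $\eta_pG_{p-1}<1$ and $\eta_pG_{p-1}\ge1$, we see that

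$$\eta_p^2G_{p-1}/13\le\eta_p/13+a_pI_p.$$

So (6) is positive if no epoch is bad.

Epoch $p$ can be bad only if $G_{p-1}>0$. During the epoch the gap is a nonnegative submartingale whose final conditional mean is at most $2G_{p-1}$. By Doob's maximal inequality, the conditional probability that the epoch is bad is at most $104p/(T\eta_p^2)=104(p/T)^{3/4}$. By (5), some epoch is bad with probability at most

$$C\sum_pp^{-1/2}(p/T)^{3/4}=O(T^{-1/2}).$$

Together with (5), this verifies the hypothesis of Proposition 3 with $b=O(1)$. □

Hibbard's full measure mixes different sizes $n$, with weights $W_n$ and time limits $M(n)$. The construction in (a) can use one infinite table for all of them. With equal time weights, averaging over that table shows that the least dissent of a single deterministic pair is $\Theta\big(\sum_nW_nM(n)^{-1/2}\big)$.

With more than two agents, any distribution of rankings can be approached.

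**Proposition 5.** Let the time weights be equal, and let $\nu$ be any distribution on the strict orders of $q$ objects. There are $q$ deterministic agents whose order by $V_f$ has distribution within $O_q(M^{-1/2})$ of $\nu$ in total variation.

**Proof.** For the first $\lfloor M/2\rfloor$ steps all agents play the same action. They receive a common uniform string of rewards, independent of the skeleton. They use it to select an order whose distribution is within $q!\,2^{-\lfloor M/2\rfloor}$ of $\nu$. The agent selected for place $j$ sets its counter to $j$, and all remaining steps are active, with $\zeta(r)=(r-\min R)/\kappa$.

By the proof of Proposition 4(a), each adjacent pair fails to finish in the selected order with probability $O(M^{-1/2})$, averaged over the table. Sum over the $q-1$ pairs, and fix a table that does at least as well as the average. The selected order does not depend on the table. □

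For example, let $\nu$ be uniform on the cyclic shifts of one order. This gives a cycle of $q$ agents, each of which beats the next in a fraction $1-1/q-o(1)$ of the environments.

## 5. Stochastic Agents

The value $V_f^\pi$ averages over the agent's own randomness. A stochastic agent can therefore vary the size of a bet by varying its probability, and so imitate the gambler's doubling strategy. This removes the dependence on the sizes of the time weights.

**Proposition 6.** Let $T$ be the number of positive time weights, and put $p=(1-|R|^{1-k})/|R|$. Put $q=1/2+2^{-k}$ if $|R|=2$, and $q=|R|^{1-k}$ otherwise. Then

$$P(J=0)\,q^T\le D_{\rm all}\le(1-p)^T+O(n^{1-k}),$$

and the last term is absent when $n=M$. In particular, for $n=M$ and $|R|=2$,

$$D_{\rm all}=(1/2+2^{-k})^T.$$

The upper bound holds with a winner that always plays the same action.

**Proof.** *Lower bound.* On a clock, let $r(i,a)$ be the reward for action $a$ at step $i$. Then

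$$V_f^\pi-V_f^{\pi'}=\sum_iw_i\sum_{a\in A}\lambda_{i,a}\,r(i,a),$$

where $\lambda_{i,a}$ is the difference between the agents' probabilities of playing $a$ at step $i$ in $f$. These coefficients depend only on the outputs of earlier states, and $\sum_a\lambda_{i,a}=0$.

Condition on those earlier outputs. The inner sum vanishes when all $k$ rewards are equal, which has probability $|R|^{1-k}$. If $|R|=2$, exchanging the two rewards negates the inner sum, so it is nonpositive with probability at least $1/2+2^{-k}$. In either case, all $T$ inner sums with positive weight are nonpositive with probability at least $q^T$.

*Upper bound.* Let $\pi$ always play $a$. Let $i_1<\dots<i_T$ be the steps of positive weight, let $w$ be their least weight, and put $\varepsilon=w\kappa/(kT)$. Set $b_t=1$ if $\pi$ receives $\max R$ at step $i_t$, and $b_t=-1$ otherwise. Define

$$g_t=\varepsilon^{e_t},\qquad e_t=2^T+\sum_{s<t}b_s2^{T-s}.$$

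Each $e_t$ is a positive integer, so $\sum g_t<1$. For $s<t$, the difference $e_t-e_s$ is a nonzero integer with the sign of $b_s$. Hence

$$g_t\le\varepsilon g_s\ \text{ if }b_s=1,\qquad g_s\le\varepsilon g_t\ \text{ if }b_s=-1.\tag{7}$$

The agent $\pi'$ plays $a$ except for at most one deviation. If it has not deviated before step $i_t$, it knows $b_1,\dots,b_{t-1}$. It then deviates with probability $g_t/(1-g_1-\dots-g_{t-1})$, choosing uniformly among the other actions. Thus

$$V_f^\pi-V_f^{\pi'}=\sum_tg_t\Delta_t,$$

where $\Delta_t\in[-1,1]$ is the mean loss of value from deviating at step $i_t$. If the state at that step is not branching, the deviation changes only the immediate reward.

Call $t$ *decisive* if, in the state of $\pi$ at step $i_t$, action $a$ pays $\max R$ and some other action does not. Suppose there is a first decisive index $\tau$, and that none of $B_{i_1},\dots,B_{i_\tau}$ occurs. Then $\Delta_\tau\ge w\kappa/(k-1)$. For $t>\tau$, (7) gives $g_t\le\varepsilon g_\tau$. For $t<\tau$, either $b_t=-1$ and the same inequality holds, or every action pays $\max R$ and $\Delta_t=0$. Therefore

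$$V_f^\pi-V_f^{\pi'}\ge g_\tau\Big(\frac{w\kappa}{k-1}-T\varepsilon\Big)>0.$$

Given the skeleton, the indices are decisive independently, each with probability $p$. So the dissent is at most

$$(1-p)^T+\sum_{t=1}^T(1-p)^{t-1}P(B_{i_t}).$$

The sum is $O(n^{1-k})$ by Proposition 1(b), and it is zero when $n=M$. □

The winning margins here are extremely small. Those of Proposition 4(a) are a whole unit $\kappa$ of unweighted reward.

Both constructions also apply in the setting of Wolpert and Macready. An agent on a clock that uses only rewards is a non-repeating search algorithm for a uniformly random function from $\{1,\dots,M\}\times A$ to $R$. So on any domain with at least $2M$ points, when performance is the sum of $M$ values found, one deterministic algorithm can beat another on all but a fraction $O(M^{-1/2})$ of the functions. For the expected performance of stochastic algorithms, the fraction can be $e^{-cM}$.

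The deterministic rate is optimal in that setting too. The two sums $S$ and $S'$ have the same distribution, so for every $x$,

$$P(S>S')\le P(S>x)+P(S'<x)=1-P(S=x).$$

By Chebyshev's inequality, some $x$ has $P(S=x)\ge cM^{-1/2}$.

## 6. Conclusion

Under exactly the hypotheses that make all agents equally intelligent by Hibbard's measure, one agent can outscore another in nearly every environment. For deterministic agents this is possible precisely when the effective length of the test is large, and with equal time weights any distribution of rankings can be approached. The winner predicts nothing, since its rewards remain independent and uniform. Its frequent small wins are paid for by rare large losses. A high win rate against another agent is therefore not by itself evidence that an agent has learned anything about its environment.

Two quantitative questions are left open. Proposition 4 does not give the exact order of $D_{\rm det}$ for general weights, even for geometric discounting with three or more rewards. Proposition 6 does not give the exponential rate for three or more rewards, or decide whether its term $O(n^{1-k})$ is needed when $n>M$.
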